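\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\PN}{\mathcal P_N}

\begin{document}

\title{Distribution of the R\'enyi entropies of order $q\neq1$ for a random bipartite state: delayed condensation and transitions of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine rigorously the large deviations of the R\'enyi entropy $S_q$ of a random pure state of an $N\times M$ system, for every fixed $q>0$, $q\neq1$, and every fixed limiting ratio $c=N/M\in(0,1]$. The rate function is obtained in closed parametric form. For $q<1$, the largest eigenvalue detaches from the others only when the entropy is a finite amount below its typical value. Beyond this point the rate function is linear, with an explicit correction of order $N^{1+q}$ to the logarithm of the density, and the remaining eigenvalues freeze into a shape which is not the Mar\v cenko--Pastur law. For $c<1$ the rate function has no other singularity. For $c=1$ it has one more, whose exponent is $3$ for $q>3/2$, $4q/(2q-1)$ for $1/2<q<3/2$ and $2/(1-2q)$ for $q<1/2$. At $q=1/2$ this transition is of infinite order.
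\end{abstract}

\section{Introduction}

A pure state drawn at random from a large bipartite system is highly entangled: its entropy typically lies within a constant of the largest possible value $\ln N$ \cite{Page}. The distribution of the entropy measures how many states have any other amount of entanglement. Its singularities mark the points where the Schmidt spectrum of these states changes in nature.

The purity ($q=2$) was studied by Coulomb gas methods in \cite{F08,DP}. Nadal, Majumdar and Vergassola \cite{NMV} treated the R\'enyi entropies with $q>1$, for subsystems of equal dimension ($c=1$). Their saddle point calculation gives three regimes. In regime {\bf I} the eigenvalues stay away from the origin. In regime {\bf II} they accumulate at the origin. In regime {\bf III}, which starts at the typical entropy, the largest eigenvalue leaves the others. They obtained the rate function in regimes {\bf II} and {\bf III}, and in regime {\bf I} for $q=2$, and described the first transition as a jump of the third derivative.

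Facchi \emph{et al.} \cite{F13} then found a transition of fourth order at $q=1$, and announced that the detachment disappears for $q<1$. The most complete phase diagram known to us is that of \cite{F19}, again for $c=1$. It gives the eigenvalue density of regime {\bf I} in terms of singular integrals. It also states that the first transition is of third order except at $q=1$, and that for any $q$ one eigenvalue leaves a Mar\v cenko--Pastur sea at the typical entropy.

Rigorous results exist for neighbouring problems. Augeri \cite{Aug} proved the analogue of regime {\bf III} for moments of $\beta$-ensembles with a convex potential. Large deviation principles for the singular values of a matrix in a Schatten ball are proved in \cite{KPT,JKP}. Wang and Zeng \cite{WZ} study volumes of intersections and differences of Schatten balls. Like $S_q$, these volumes are governed by a ratio of Schatten norms, so their asymptotics may overlap with the leading orders of Theorem~\ref{th:pdf} at $c=1$. We claim no novelty for the existence of a variational description at order $N^2$.

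In this paper we solve the problem for all fixed $q\in(0,\infty)\setminus\{1\}$, $c\in(0,1]$ and Dyson index $\beta>0$. We prove the three-regime formula of \cite{NMV}, supply its missing rate function, and show that the picture above must be corrected in two ways.
\begin{itemize}
\item For $q<1$ the largest eigenvalue does detach, but not at the typical entropy, and not from a Mar\v cenko--Pastur sea. We find the threshold, the sea, the detached eigenvalue and two orders of the logarithm of the density.
\item The transition between regimes {\bf I} and {\bf II} exists only for $c=1$, and for $q<3/2$ its exponent varies with $q$. In particular the third derivative has no jump for $1<q\le3/2$. The exponent tends to $4$ as $q\to1$, in agreement with \cite{F13}.
\end{itemize}
Third order is the usual behaviour of a Coulomb gas meeting a wall \cite{CFLV}; see \cite{BN,KLD} for other exceptions. Condensation caused by two simultaneous constraints is well known for independent variables \cite{SEM}.

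Our tools are classical. They are Tricomi's solution of the saddle point equation \cite{Tri}, the convexity criteria for a connected support \cite{ST}, the relation between rate function and Lagrange multiplier \cite{CFV}, the smearing of charges \cite{CHM}, and the placing of charges at quantiles \cite{BG}.

Section~\ref{sec:model} fixes the model and section~\ref{sec:results} states the results. In section~\ref{sec:gas} we solve the continuous Coulomb gas. In section~\ref{sec:pdf} we deduce the density of the entropy at large $N$. Section~\ref{sec:order} is devoted to the order of the transitions.

\section{Random bipartite state}\label{sec:model}

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of the reduced density matrix of a uniformly distributed unit vector of $\mathbb C^N\otimes\mathbb C^M$, with $N\le M$. Their joint density is \cite{ZS}
\[
\mathcal N_{M,N}\;\delta\Big(\sum_i\lambda_i-1\Big)\prod_i\lambda_i^{\frac\beta2(M-N+1)-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta
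\]
with $\beta=2$. We allow any $\beta>0$. Selberg's integral gives
\[
\mathcal N_{M,N}=\frac{\Gamma(\beta MN/2)\,\Gamma(1+\beta/2)^N}{\prod_{j=0}^{N-1}\Gamma(\beta(M-j)/2)\,\Gamma(1+\beta(N-j)/2)}\,.
\]
The R\'enyi entropy is $S_q=(1-q)^{-1}\ln\sum_i\lambda_i^q$.

Throughout, $\beta>0$, $c\in(0,1]$ and $q\in(0,\infty)\setminus\{1\}$ are fixed, and $N\to\infty$ with $M-N/c$ nonnegative and bounded. We set
\[
\alpha=\frac1c-1,\qquad p=\min(q,1),\qquad r=\max(q,1),
\]
\[
x_i=N\lambda_i,\qquad z=\ln N-S_q,\qquad s=e^{(q-1)z}=\frac1N\sum_ix_i^q .
\]
When $c=1$, terms carrying a factor $\alpha$ are omitted. We denote by $\PN(z)$ the probability density (pdf) of $z$. The version of this density that we use, and of the law of the eigenvalues given $z$, is the one in Eq.~\eqref{eq:level}. The letters $C$ and $\kappa$ denote positive constants independent of $N$.

On the simplex $\sum_ix_i=N$ the joint density is $\mathcal Z_N^{-1}e^{\beta W(x)}\prod_ix_i^{\vartheta-1}$, where $\vartheta=\frac\beta2(M-N/c+1)\ge\frac\beta2$ is bounded and
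\[
W(x)=\sum_{i<j}\ln|x_i-x_j|+\frac{\alpha N}2\sum_i\ln x_i .
\]
Since $\mathcal Z_N=N^{\beta MN/2-1}/\mathcal N_{M,N}$, Stirling's formula gives
\begin{equation}\label{eq:Z}
\ln\mathcal Z_N=\beta N^2\bar J+O(N\ln N),\qquad
\bar J=\frac{\ln c}4-\frac{\alpha^2}4\ln(1-c)-\frac1{4c}\,.
\end{equation}

\section{Distribution of $S_q$: summary of results}\label{sec:results}

\subsection{The rate function}

All quantities are expressed through the support $[a,b]$, $0\le a<b$, of the optimal charge density. Put
\[
m=\frac{a+b}2,\qquad R=\frac{b-a}2,\qquad g=\sqrt{ab},\qquad \eta=m+\frac\alpha2(m-g),
\]
\[
\av f=\frac1\pi\int_0^\pi f(m+R\cos\theta)\,d\theta,\qquad X=\av{x^{q-1}},\qquad Y=\av{x^q}.
\]
If $a>0$, Laplace's integral gives $\av{x^\nu}=g^\nu P_\nu(u)$, where $u=m/g$ and $P_\nu$ is the Legendre function. If $a=0$, then $Y=b^q\,\Gamma(q+\frac12)/(\sqrt\pi\,\Gamma(q+1))$, and we set $gX=0$. We use two families of intervals.

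\medskip\noindent{\bf Regime I.} The parameter is $u>1$. We take $m=gu$ and $R^2=g^2(u^2-1)$, where
\begin{equation}\label{eq:g}
\frac{2(q+1)}g=q\big[(2+\alpha)u-\alpha\big]+(1-q)(u^2-1)\,\frac{\alpha P_q(u)-(2+\alpha)P_{q-1}(u)}{2\,[P_q(u)-uP_{q-1}(u)]}\,.
\end{equation}
For $c=1$, $u$ ranges over $(1,\infty)$. For $c<1$ it ranges over $(1,u_c]$. Here, with $\bar u=(1+c)/(1-c)$, we take $u_c=\bar u$ if $q>1$, while if $q<1$ the number $u_c$ is the unique solution of
\begin{equation}\label{eq:uc}
P_q(u_c)=\bar u\,P_{q-1}(u_c).
\end{equation}

\noindent{\bf Regime II} (only for $c=1$). The interval is $[0,L]$ with $L_1\le L\le L_c$, where
\[
L_1=\min\Big(4,\frac{4(q+1)}{3q}\Big),\qquad L_c=\max\Big(4,\frac{2(q+1)}q\Big).
\]

In both regimes we define $s=e^{(q-1)z}$ and $\Phi$ by
\begin{align}
s&=\frac{(2+\alpha)Y-\alpha gX}4+\Big(1-\frac{q\eta}{q+1}\Big)\frac{mY-g^2X}{R^2}\,,\label{eq:s}\\
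\Phi&=-\frac14\ln\frac{R^2}{4c}-\frac\alpha2\ln\frac{m+g}2-\frac{\alpha^2}4\ln\frac{(1-c)(m+g)}{2g}\notag\\
&\qquad+\frac{(\eta-1)(q\eta-q-1)}{qR^2}+\frac{1-q}{4cq}\,.\label{eq:Phi}
\end{align}
We also define
\begin{equation}\label{eq:AB}
A=\frac{2(q+1-q\eta)}{(1-q)R^2},\qquad B=\frac{1+\alpha/2-Am}{qY},
\end{equation}
and the following density on $[a,b]$, where the average is over $y$:
\begin{equation}\label{eq:rho}
\rho(x)=\frac{\sqrt{(b-x)(x-a)}}{\pi x}\,K(x),\qquad K(x)=A+qB\av{\frac{x^q-y^q}{x-y}}.
\end{equation}

\begin{proposition}\label{pr:family}
Along regime {\bf I}, followed by regime {\bf II} if $c=1$, the number $z$ increases continuously and strictly from $0$ to a finite value $z_c$. For each $z\in(0,z_c]$, Eq.~\eqref{eq:rho} defines a probability measure $\mu_z$ with $\int x\,d\mu_z=1$ and $\int x^q\,d\mu_z=s$. On $(0,z_c]$ the function $\Phi(z)$ is positive except at one point $\bar z$, where it vanishes and $\mu_{\bar z}$ is the Mar\v cenko--Pastur law. One has $z_c=\bar z$ if $q>1$, and $z_c>\bar z$ if $q<1$.
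\end{proposition}

\noindent{\bf Regime III} is the range $z>z_c$. With $s_c=e^{(q-1)z_c}$, we define there
\begin{equation}\label{eq:III}
\begin{aligned}
q>1:&\quad\Phi(z)=0,&\Psi(z)&=\frac{(s-s_c)^{1/q}}{2c},\\
q<1:&\quad\Phi(z)=\Phi(z_c)+\frac{1-q}{2cq}(z-z_c),&\Psi(z)&=\frac{\big[1-(s/s_c)^{1/q}\big]^q}{2cq\,s}.
\end{aligned}
\end{equation}

\subsection{The pdf and the conditioned spectrum}

For $z_c<z<\ln N$, let $t\in(0,1)$ and $\xi$ be given by
\begin{equation}\label{eq:t}
s_c(1-t)^q+N^{q-1}t^q=s,\qquad \xi=\frac{Nt}{1-t}\,.
\end{equation}
The left side of the first equation is strictly convex or concave in $t$, and $s$ lies strictly between its values at $0$ and $1$. So $t$ exists and is unique.

\begin{theorem}\label{th:pdf}
Let $\varepsilon>0$.

(i) Uniformly for $\varepsilon\le z\le z_c$,
\[
-\ln\PN(z)=\beta N^2\,\Phi(z)+O(N\ln N).
\]

(ii) Uniformly for $z_c+\varepsilon\le z\le\ln N-\varepsilon$,
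\begin{equation}\label{eq:main}
-\ln\PN(z)=\beta N^2\Big[\Phi(z_c)-\frac{\ln(1-t)}{2c}\Big]+o(N\xi^p).
\end{equation}
In particular, for fixed $z>z_c$,
\begin{equation}\label{eq:two}
-\ln\PN(z)=\beta N^2\,\Phi(z)+\beta N^{1+\min(q,1/q)}\,\big[\Psi(z)+o(1)\big].
\end{equation}
\end{theorem}

\begin{theorem}\label{th:spec}
Condition on $S_q=\ln N-z$. The limits below are in probability.

(i) For fixed $z\in(0,z_c]$, the empirical measure of the $N\lambda_i$ converges weakly to $\mu_z$, and $\lambda_{\max}\le C(\ln N)^{1/p}/N$ with probability tending to one.

(ii) For $z_c+\varepsilon\le z\le\ln N-\varepsilon$, the empirical measure of the $N\lambda_i/(1-t)$ converges weakly to $\mu_{z_c}$. Moreover $\lambda_{\max}/t\to1$, and the second largest eigenvalue is $o(t)$.
\end{theorem}

For $q<1$ and fixed $z>z_c$, the detached eigenvalue is thus macroscopic: $\lambda_{\max}\to1-e^{-(1-q)(z-z_c)/q}$.

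\subsection{The phase transitions}

For $c=1$, let $z_1$ be the value of $z$ at $L=L_1$. Note that $z_1=\bar z$ when $q\le1/2$. On $[0,L]$, Eqs.~\eqref{eq:s} and \eqref{eq:Phi} reduce to the formulas found in \cite{NMV} for $q>1$:
\begin{equation}\label{eq:II}
\begin{aligned}
s&=Y\Big[\frac2L+\frac{1-q}{2(q+1)}\Big],\\
\Phi_{II}&=-\frac12\ln\frac L4+\frac{4(q+1)}{qL^2}-\frac{2(2q+1)}{qL}+\frac{3q+1}{4q}\,.
\end{aligned}
\end{equation}
They define an analytic function $\Phi_{II}(z)$ on both sides of $z_1$.

\begin{theorem}\label{th:order}
(i) The function $\Phi$ is real analytic on $(0,\infty)$, except at $z_c$ and, if $c=1$, at $z_1$. At $z_c$ it is continuously differentiable, and $\Phi''$ jumps from a positive value to $0$.

(ii) Let $c=1$ and $\delta=z_1-z\downarrow0$. For $q\ne1/2$ there is $K_q>0$ such that
\[
\Phi(z)-\Phi_{II}(z)\sim K_q\times
\begin{cases}
\delta^{2/(1-2q)}&\text{if }0<q<1/2,\\
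\delta^{4q/(2q-1)}&\text{if }1/2<q<3/2,\ q\neq1,\\
\delta^3/\ln(1/\delta)&\text{if }q=3/2,\\
\delta^3&\text{if }q>3/2.
\end{cases}
\]
For $q=1/2$, one has $\Phi(z)-\Phi_{II}(z)=\exp\big\{-(\frac23+o(1))/\delta\big\}$.
\end{theorem}

\noindent{\bf A simple case: $q=1/2$, $c=1$.} The typical value is $\bar z=2\ln(3\pi/8)\approx0.328$, and $\Phi$ has a transition of infinite order there. No eigenvalue becomes macroscopic until $z_c=\ln(\pi^2/6)\approx0.498$. Beyond this point,
\[
\Phi(z)=\frac14-\frac12\ln\frac32+\frac{z-z_c}2,\qquad\lambda_{\max}\to1-\frac{\pi^2}6\,e^{-z}.
\]

\section{Computation of the optimal density: the Coulomb gas}\label{sec:gas}

This section proves Proposition~\ref{pr:family}. For a measure $\mu$ we write
\[
h(w)=\int\ln|w-y|\,d\mu(y),\qquad J(\mu)=\frac12\int h\,d\mu+\frac\alpha2\int\ln x\,d\mu .
\]
We shall also show that $\Phi(z)=\bar J-J(\mu_z)$ for $z\le z_c$.

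\subsection{Solution of the saddle point equation}

Consider the potential $V(x)=Ax+Bx^q-\frac\alpha2\ln x$, with $A$ and $B$ arbitrary for the moment. Take an interval $[a,b]$, where $a=0$ is allowed only if $\alpha=0$. We impose $\av{xV'}=1$ and, if $a>0$, $\av{V'}=0$. Since $\av{1/x}=1/g$, these conditions read
\begin{equation}\label{eq:edge}
Am+qBY=1+\frac\alpha2,\qquad gA+qB\,gX=\frac\alpha2 .
\end{equation}

\begin{lemma}\label{le:eq}
Assume \eqref{eq:edge}, and assume that the function $K$ of \eqref{eq:rho} is positive on $(0,\infty)$. Then $d\mu=\rho\,dx$ is a probability measure. For a suitable constant $\ell$, the function $\zeta=V-h+\ell$ vanishes on $[a,b]$ and is nonnegative on $(0,\infty)$. Moreover
\begin{equation}\label{eq:rhobound}
\rho(x)\le Cx^{p/2-1},
\end{equation}
uniformly while $A$, $B$, $b$ and $1/b$ stay bounded.
\end{lemma}

\begin{proof}
For $|\arg w|\le\pi$ and $y>0$ we have $|w^q-y^q|\le C|w-y|\max(|w|,y)^{q-1}$. If $q<1$, the last factor is at most $(|w|y)^{(q-1)/2}$. The average $\av{y^{(q-1)/2}}$ is bounded, because $y\ge b\cos^2(\theta/2)$. Hence $|K(w)|\le C|w|^{(p-1)/2}$ for bounded $w$, which gives \eqref{eq:rhobound}.

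Let $S(w)=\sqrt{(w-a)(w-b)}$, with $S(w)\sim w$ at infinity. We have
\begin{equation}\label{eq:K}
K(w)=\av{\frac{wV'(w)-yV'(y)}{w-y}},\qquad\av{\frac1{w-y}}=\frac1{S(w)}.
\end{equation}
Therefore
\[
G(w):=\frac{S(w)}w\av{\frac{yV'(y)}{w-y}}=V'(w)-\frac{S(w)K(w)}w .
\]
The first expression is analytic off $[a,b]$, since for $a>0$ the condition $\av{V'}=0$ removes the pole at $0$. It is equivalent to $1/w$ at infinity. The second expression has boundary values $V'\mp i\pi\rho$ on $(a,b)$, and is $O(|w|^{p/2-1})$ near $0$ when $a=0$. By Cauchy's formula, $G(w)=\int\rho(y)\,dy/(w-y)$, and $\mu$ has mass one.

It follows that $\zeta'=0$ on $(a,b)$ and $\zeta'=SK/x$ outside. This is negative on $(0,a)$ and positive on $(b,\infty)$.
\end{proof}

\subsection{Moments and energy}

For $f(m+R\cos\theta)=\sum_{j\ge0}f_j\cos j\theta$, put $Q(f,\varphi)=\frac12\sum_jj\,f_j\varphi_j$. Recall the expansion
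\[
\ln|R\cos\theta-R\cos\theta'|=\ln\frac R2-2\sum_{j\ge1}\frac{\cos j\theta\,\cos j\theta'}j .
\]
It shows that $\av h=\ln(R/2)$. It also shows the following. If the logarithmic potential of a signed measure $\sigma$ on $[a,b]$ equals $F$ plus a constant there, then
\begin{equation}\label{eq:int}
\int f\,d\sigma=\sigma([a,b])\av f-Q(F,f)
\end{equation}
for every $f$ with absolutely summable coefficients.

The closed formulas come from the identity
\begin{equation}\label{eq:Q}
Q(xf',\varphi)+Q(f,x\varphi')=\av{xf'}\av{x\varphi'}-g^2\av{f'}\av{\varphi'},
\end{equation}
valid for $f,\varphi$ analytic on $[a,b]$. To prove it, write $f'=d_0/2+\sum_{j\ge1}d_j\cos j\theta$, and likewise $\varphi'$ with coefficients $e_j$. For $j\ge1$,
\[
jf_j=\frac R2(d_{j-1}-d_{j+1}),\qquad(xf')_j=md_j+\frac R2(d_{j-1}+d_{j+1}).
\]
The left side of \eqref{eq:Q} then telescopes to $\frac R4[m(d_0e_1+d_1e_0)+R(d_0e_0+d_1e_1)]$. This equals the right side, because $g^2=m^2-R^2$.

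With $U=mY-g^2X$, we obtain
\begin{equation}\label{eq:Qs}
Q(x,x)=\frac{R^2}2,\qquad Q(x,x^q)=\frac{qU}{q+1},\qquad Q(x^q,x^q)=\frac q2(Y^2-g^2X^2).
\end{equation}
These three formulas also hold for $a=0$. Indeed the coefficients of $x^q$ then satisfy $f_1=2qY/(q+1)$ and $(q+j+1)f_{j+1}=(q-j)f_j$ for $j\ge1$. Thus $f_j=O(j^{-1-2q})$, and $4qjf_j^2=(q+j)^2f_j^2-(q+j+1)^2f_{j+1}^2$ telescopes. So for $a=0$, Eq.~\eqref{eq:Q} holds on the span of $x$ and $x^q$, without its last term.

For $a>0$, Eq.~\eqref{eq:Q} also gives $Q(\ln x,x)=m-g$ and $Q(\ln x,x^q)=Y-gX$. Writing $x=\frac{m+g}2\big|1+\frac R{m+g}e^{i\theta}\big|^2$, we find
\[
\av{\ln x}=\ln\frac{m+g}2,\qquad Q(\ln x,\ln x)=2\ln\frac{m+g}{2g}.
\]

Now let $\mu$ be as in Lemma~\ref{le:eq}. From \eqref{eq:edge},
\begin{gather*}
qBU=\eta-AR^2,\qquad qB(Y-gX)=1-A(m-g),\\
qB(Y^2-g^2X^2)=\Big(1+\frac\alpha2\Big)Y-\frac\alpha2gX-AU .
\end{gather*}
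Inserting these in \eqref{eq:int} with $F=V$ gives
\begin{equation}\label{eq:mom}
\begin{aligned}
\int x\,d\mu&=\frac{2q\eta+(1-q)AR^2}{2(q+1)},\\
\int x^q\,d\mu&=\frac{(2+\alpha)Y-\alpha gX}4+\frac{(1-q)AU}{2(q+1)}.
\end{aligned}
\end{equation}
So $\mu$ has mean one exactly when $A$ is given by \eqref{eq:AB}, and its moment of order $q$ is then \eqref{eq:s}. Assume this from now on. By \eqref{eq:int} and \eqref{eq:Q}, $\int xV'\,d\mu=1-Q(V,xV')=\frac12$, that is,
\begin{equation}\label{eq:virial}
A+qBs=\frac1{2c}.
\end{equation}

On $[a,b]$ we have $h=V-\av V+\ln(R/2)$. Hence
\[
J(\mu)=\frac12\ln\frac R2+\frac12\big(A+Bs-\av V\big)+\frac\alpha4\int\ln x\,d\mu .
\]
The preceding relations give (the second being needed only if $\alpha>0$)
\begin{align*}
A+Bs-\av V&=\frac{1-q}qA(m-1)-\frac1{2q}+\frac\alpha2\ln\frac{m+g}2,\\
\int\ln x\,d\mu&=\frac{1-q}qA(m-g)-\frac1q+\ln\frac{m+g}2+\alpha\ln\frac{m+g}{2g}.
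\end{align*}
The terms of $J$ containing $A$ add up to $(1-q)A(\eta-1)/(2q)$. By \eqref{eq:AB} and \eqref{eq:Z}, $\bar J-J(\mu)$ is the expression \eqref{eq:Phi}.

We shall see that in both regimes
\begin{equation}\label{eq:response}
\frac{d\Phi}{ds}=-B,\qquad\frac{dB}{ds}=-\frac1\chi,\qquad\chi:=Q(x^q,x^q)-\frac{Q(x,x^q)^2}{Q(x,x)}.
\end{equation}
Here $\chi>0$ by the Cauchy--Schwarz inequality, since $x^q$ is not affine.

\subsection{Regime {\bf I}}

We first take $g=1$ and $m=u$. The solution of \eqref{eq:edge} is
\begin{equation}\label{eq:AB0}
A_0=\frac{\alpha P_q-(2+\alpha)P_{q-1}}{2(P_q-uP_{q-1})},\qquad qB_0=\frac{2+\alpha-\alpha u}{2(P_q-uP_{q-1})}.
\end{equation}
The quantity $P_q-uP_{q-1}$ is the covariance of $x$ and $x^{q-1}$ under $\av\cdot$, so it has the sign of $q-1$. Note that $\bar u=(2+\alpha)/\alpha$, which we read as $\infty$ if $c=1$.

If $u\le\bar u$, then $(q-1)B_0\ge0$ and $V''>0$. By \eqref{eq:K} and $\av{V'}=0$,
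\[
K(x)=x\av{\frac{V'(x)-V'(y)}{x-y}}>0 .
\]

Suppose next that $q<1$ and $c<1$. Legendre's equation $((u^2-1)P_\nu')'=\nu(\nu+1)P_\nu$ gives $P_q'>0>P_{q-1}'$. Also $P_q\to\infty$ as $u\to\infty$. Thus $P_q/P_{q-1}$ increases from $1$ to $\infty$ with positive derivative, and it is smaller than $u$. Equation \eqref{eq:uc} therefore has a unique root, and $u_c>\bar u$. The coefficient $A_0$ is positive for $u<u_c$ and has a simple zero at $u_c$. For $\bar u<u\le u_c$ we have $A_0\ge0$ and $B_0>0$. So $xV'$ is strictly increasing, and $K>0$ by \eqref{eq:K}.

Lemma~\ref{le:eq} thus applies on the whole range of $u$. We dilate the resulting measure to have mean one. By \eqref{eq:mom}, the dilation factor is the number $g$ of \eqref{eq:g}, which is therefore positive. The new coefficients are $A=A_0/g$ and $B=B_0/g^q$. All these quantities are analytic in $u$.

Denote $d/du$ by a dot. Since $\rho$ vanishes like a square root at both edges, $\dot\rho$ is integrable and we may differentiate under the integral sign. The measure $\dot\rho\,dx$ has zero mass and zero first moment, and its potential on $(a,b)$ is $\dot Ax+\dot Bx^q$ plus a constant. Hence
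\[
\dot J=\int(Ax+Bx^q+\ell)\,\dot\rho\,dx=B\dot s .
\]
By \eqref{eq:int}, $Q(\dot Ax+\dot Bx^q,x)=0$ and $\dot s=-Q(\dot Ax+\dot Bx^q,x^q)=-\chi\dot B$.

If $\dot B$ vanished, so would $\dot A$, and \eqref{eq:int} would give $\dot\rho=0$. This is impossible: at least one of $\dot a,\dot b$ is nonzero and $K>0$, so $\dot\rho$ is unbounded. This proves \eqref{eq:response} and $\dot z\ne0$.

As $u\downarrow1$ the support shrinks to the point $1$, so $z\to0$. By Jensen's inequality $z>0$. Hence $\dot z>0$.

\subsection{Regime {\bf II}}

Let $c=1$ and $[a,b]=[0,L]$. Equation \eqref{eq:AB} becomes
\begin{equation}\label{eq:ABII}
A=\frac{4\,[2(q+1)-qL]}{(1-q)L^2},\qquad qBY=\frac{(q+1)(L-4)}{(1-q)L}.
\end{equation}
If $4\le L\le L_c$, then $A$ and $B$ are nonnegative and not both zero, so $K>0$. If $L_1\le L<4$, then $q>1/2$ and $(q-1)B>0$. In this case $xV'$ is strictly convex, so $K$ is strictly increasing. Since $X=2qY/((2q-1)L)$,
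\[
K(0+)=A+qBX=\frac{6q\,(L-L_1)}{(2q-1)L^2}\ge0 .
\]
Thus Lemma~\ref{le:eq} applies for $L_1\le L\le L_c$.

Put $\Delta=4(q+1)-qL$. Differentiating \eqref{eq:II} and \eqref{eq:ABII}, we find
\begin{equation}\label{eq:dL}
\begin{aligned}
\frac{ds}{dL}&=\frac{(q-1)Y\Delta}{2(q+1)L^2},&\qquad\frac{d\Phi_{II}}{dL}&=\frac{(L-4)\Delta}{2qL^3},\\
\frac{dA}{dL}&=\frac{4\Delta}{(q-1)L^3},&\frac{dB}{dL}&=\frac{(q+1)\Delta}{q(1-q)YL^2}.
\end{aligned}
\end{equation}
Also $\chi=q(q-1)^2Y^2/(2(q+1)^2)$ by \eqref{eq:Qs}. So \eqref{eq:response} and $dz/dL>0$ hold for all $0<L<4(q+1)/q$. This range contains $[L_1,L_c]$ in its interior.

It remains to join the two regimes. In regime {\bf I} with $c=1$, put $\tau=u^{-2}=g^2/m^2$ and $v=Am$. Equations \eqref{eq:edge} and \eqref{eq:AB} give
\begin{equation}\label{eq:v}
v=\frac{mX}{mX-Y},\qquad m=\frac{2(q+1)}{2q+(1-q)v(1-\tau)}.
\end{equation}
As $\tau\to0$, the ratio $mX/Y$ tends to $q/(2q-1)$ if $q>1/2$, and to $\infty$ otherwise. So $v$ tends to $q/(1-q)$ or to $1$ respectively, and in both cases $m\to L_1/2$. Moreover $g^2X\le g^2b^q\av{1/x}=gb^q\to0$. Hence $a,b,A,B,s$ and $\Phi$ are continuous at the junction.

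Finally, $B=0$ exactly at $u=\bar u$ if $c<1$, and at $L=4$ if $c=1$. There $A=1/(2c)$, $m=1+c$, $g=1-c$, $R^2=4c$ and $\eta=2$. So $\mu$ is the Mar\v cenko--Pastur law and $\Phi=0$. By \eqref{eq:response}, $\Phi$ is strictly convex in $s$ with its minimum at this point. This point ends the family if $q>1$ and is interior to it if $q<1$. Proposition~\ref{pr:family} is proved.

\medskip
We record two consequences of the signs found above. For each $z\le z_c$ we have $\zeta(x)\ge\kappa x^p$ for large $x$. At $z=z_c$ the coefficient of the higher power $x^r$ vanishes, so that
\begin{equation}\label{eq:Vc}
V(x)=\gamma x^p-\frac\alpha2\ln x\quad\text{with }\gamma>0.
\end{equation}
For $q<1$, the frozen sea $\mu_{z_c}$ is thus the equilibrium measure of the pure power $x^q$. In the variable $\sqrt x$ and up to scale, it is the limiting singular value law of Schatten balls \cite{KPT,JKP} (Ullman's law when $c=1$).

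\section{Computation of the pdf of $S_q$}\label{sec:pdf}

\subsection{Three estimates for the discrete gas}

We order the charges, $x_1<\dots<x_N$, and fix an integer $k>\max(1,2/\beta)$. At fixed $x_k+x_N$, the sum $x_k^q+x_N^q$ is strictly monotone in $x_N-x_k$. So the constraints $\sum x_i=N$ and $\sum x_i^q=Ns$ determine $x_k$ and $x_N$ from the other coordinates. For a set $\mathcal A$ of ordered configurations satisfying both constraints, put
\begin{equation}\label{eq:level}
\PN(z;\mathcal A)=\frac{|q-1|\,s\,N\,N!}{\mathcal Z_N}\int_{\mathcal A}\frac{e^{\beta W(x)}\prod_ix_i^{\vartheta-1}}{q\,|x_N^{q-1}-x_k^{q-1}|}\prod_{i\ne k,N}dx_i .
\end{equation}
By a change of variables, the integral over all such configurations is the density $\PN(z)$, and $\PN(z;\mathcal A)/\PN(z)$ is the conditional law.

We call a configuration \emph{separated} if its smallest point and all its gaps are at least $N^{-C}$.

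\begin{lemma}\label{le:level}
Uniformly for $\varepsilon\le z\le\ln N$,
\[
\ln\PN(z;\mathcal A)\le\beta\sup_{\mathcal A}W-\beta N^2\bar J+CN\ln N .
\]
If a separated configuration $x^0$ satisfies both constraints, then
\[
\ln\PN(z)\ge\beta W(x^0)-\beta N^2\bar J-CN\ln N .
\]
\end{lemma}

\begin{proof}
We have $x_N\ge1$ and $x_k\le N/(N-k+1)$. If $x_N-x_k$ were small, all but $k-1$ charges would be close to $1$ and the others would be at most $2$. Then $s$ would be close to $1$, contrary to $z\ge\varepsilon$. So $x_N-x_k\ge\kappa$ for large $N$, and the denominator in the integral \eqref{eq:level} is at least $N^{-C}$.

Next, $x_N^{\vartheta-1}\le N^C$, and the same holds for $x_k$ if $\vartheta\ge1$. If $\vartheta<1$ we use $x_k^{\vartheta-1}\le\prod_{i<k}x_i^{(\vartheta-1)/(k-1)}$. The total exponent of each $x_i$ with $i<k$ is then $(\vartheta-1)k/(k-1)\ge-1+\kappa$, because $\vartheta k\ge\beta k/2>1$. Integrating over $[0,N]^{N-2}$ and using \eqref{eq:Z} gives the upper bound.

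For the lower bound, consider the map $(x_k,x_N)\mapsto(x_k+x_N,x_k^q+x_N^q)$ near $x^0$. Its first two derivatives and the inverse of its Jacobian matrix are bounded by powers of $N$. Move each of the other coordinates by at most $N^{-C'}$. If $C'$ is large, the inverse function theorem gives a solution of the constraints in which every point and every gap differs from that of $x^0$ by a factor $1+O(N^{-2})$. On this box $W=W(x^0)+O(1)$. The volume of the box and the remaining factors of the integrand are at least $e^{-CN\ln N}$.
\end{proof}

In the next two lemmas $\mu=\mu_z$ and $s=\int x^q\,d\mu$. The constants are uniform for $\varepsilon\le z\le z_c$. By \eqref{eq:rhobound}, $\rho$ is bounded in $L^{1+\kappa}$. By H\"older's inequality, $\mu(I)\le C|I|^\kappa$ for intervals $I$, and $|h(w)-h(w')|\le C|w-w'|^\kappa$ for complex $w,w'$ with $|w-w'|\le1$.

\begin{lemma}\label{le:upper}
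For every $x\in(0,\infty)^N$ there is $D(x)\ge0$ such that
\begin{align}
W(x)\le{}&N^2J(\mu)+NA\Big(\sum_ix_i-N\Big)+NB\Big(\sum_ix_i^q-Ns\Big)\notag\\
&-N\sum_i\zeta(x_i)-\frac{N^2}2D(x)+CN\ln N.\label{eq:upper}
\end{align}
Moreover, for every compactly supported Lipschitz function $F$ on $\mathbb C$,
\begin{equation}\label{eq:test}
\Big|\sum_iF(x_i)-N\int F\,d\mu\Big|\le C_F\big(N\sqrt{D(x)}+1\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma$ be the average of the uniform probability measures on the circles of radius $N^{-C}$ centred at the $x_i$, with $C$ large. Put
\[
D(x)=-\iint\ln|w-w'|\,d(\sigma-\mu)(w)\,d(\sigma-\mu)(w').
\]
This is $1/(2\pi)$ times the Dirichlet integral of the potential of $\sigma-\mu$. It is thus nonnegative, and \eqref{eq:test} follows from the Cauchy--Schwarz inequality.

Since the logarithm is subharmonic,
\begin{align*}
\sum_{i<j}\ln|x_i-x_j|&\le\frac{N^2}2\iint\ln|w-w'|\,d\sigma\,d\sigma+CN\ln N\\
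&=N^2\Big[\int h\,d\sigma-\frac12\int h\,d\mu-\frac{D(x)}2\Big]+CN\ln N .
\end{align*}
By H\"older continuity, $N^2\int h\,d\sigma=N\sum_ih(x_i)+O(N)$. Substituting $h=V+\ell-\zeta$ and using $A+Bs+\ell-\frac12\int h\,d\mu=J(\mu)$ gives \eqref{eq:upper}.
\end{proof}

\begin{lemma}\label{le:lower}
Let $n=N$ or $n=N-1$, with $N$ large. There is a separated configuration $y_1<\dots<y_n\le C$ with $\sum y_i=N$, $\sum y_i^q=Ns$ and
\begin{equation}\label{eq:lower}
\sum_{i<j}\ln(y_j-y_i)+\frac{\alpha N}2\sum_i\ln y_i\ge N^2J(\mu)-CN\ln N .
\end{equation}
\end{lemma}

\begin{proof}
Start with the quantiles, $\mu([a,y_i])=i/n$, and put $y_0=a$ and $I_i=[y_{i-1},y_i]$. The points $y_1,\dots,y_n$ are separated, because $\mu(I)\le C|I|^\kappa$. For a bounded monotone function $f$ on $[a,b]$ we have $\sum f(y_i)=n\int f\,d\mu+O(1)$. This applies to $x$ and $x^q$. It applies to $\ln x$ when $\alpha>0$, since then $a\ge\kappa$.

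On $I_{i+1}\times I_j$, with $2\le i+1<j$, we have $\ln|x-x'|\le\ln(y_j-y_i)$. The other $O(n)$ pairs of cells contribute at most $Cn$ to $\frac{n^2}2\int h\,d\mu$. The unused terms $\ln(y_{i+1}-y_i)$ are each at least $-C\ln N$. This proves \eqref{eq:lower} for the quantiles.

To meet the constraints exactly, we replace $y_i$ by $d\,y_i^\omega$. Let $\Lambda(\omega)=\ln\sum_iy_i^\omega$. We need $\Lambda(q\omega)-q\Lambda(\omega)=\ln(N^{1-q}s)$, and this holds at $\omega=1$ up to $O(1/N)$. The derivative of the left side is $q[\Lambda'(q\omega)-\Lambda'(\omega)]$.

Now $\Lambda''(\omega)$ is the variance of $\ln y_i$ under weights proportional to $y_i^\omega$. All points are at most $C$. Those of the second quarter are at least $\kappa$, and lie at distance at least $\kappa$ from those of the last quarter. So $\Lambda''$ is bounded below on compact subsets of $(0,\infty)$. Since $q\neq1$, there is an exact solution $\omega=1+O(1/N)$. The constraint $\sum y_i=N$ then gives $d=1+O(1/N)$. By the mean value theorem, each logarithm in \eqref{eq:lower} changes by $O(\ln N/N)$.
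\end{proof}

\subsection{Regimes {\bf I} and {\bf II}}

Let $\varepsilon\le z\le z_c$ and $\mu=\mu_z$. On the constraint set, the terms in $A$ and $B$ of \eqref{eq:upper} vanish, so $W\le N^2J(\mu_z)+CN\ln N$. Lemma~\ref{le:lower} with $n=N$ gives a separated configuration satisfying the reverse bound. Since $\bar J-J(\mu_z)=\Phi(z)$, Lemma~\ref{le:level} proves Theorem~\ref{th:pdf}(i).

The same bounds show that, for $C'$ large, the event
\[
\sum_i\zeta(x_i)+\frac N2D(x)>C'\ln N
\]
has conditional probability tending to zero. Together with \eqref{eq:test} and $\zeta(x)\ge\kappa x^p$ for large $x$, this proves Theorem~\ref{th:spec}(i).

\subsection{Regime {\bf III}}

Let $z_c+\varepsilon\le z\le\ln N-\varepsilon$, and take now $\mu=\mu_{z_c}$. We first check that
\begin{equation}\label{eq:xi}
\xi^r\ge\kappa N,\qquad\xi^p\le CN .
\end{equation}
If $q>1$, Eq.~\eqref{eq:t} gives $N^{q-1}t^q\ge s-s_c\ge\kappa$ and $t^q\le N^{1-q}s\le1-\kappa$. If $q<1$, it gives $(1-t)^q\le s/s_c\le1-\kappa$ and $N^{1-q}s_c(1-t)^q\ge N^{1-q}s-1\ge\kappa$. In both cases \eqref{eq:xi} follows. In particular $1-t=N/(N+\xi)\ge N^{-C}$ and $\ln N=o(\xi^p)$.

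We rescale the charges by setting $x=(1-t)y$. By \eqref{eq:t}, the two constraints take the same form:
\begin{equation}\label{eq:ycon}
\sum_iy_i^\nu=N\int x^\nu\,d\mu+\xi^\nu\qquad\text{for }\nu=p\text{ and }\nu=r .
\end{equation}
By homogeneity,
\begin{equation}\label{eq:scale}
W(x)=W(y)+\frac{N^2}{2c}\ln(1-t)+O(N\ln N).
\end{equation}

\medskip\noindent{\bf Lower bound.} Take the $N-1$ points of Lemma~\ref{le:lower} and add $y_N=\xi$. This configuration satisfies \eqref{eq:ycon}, and $x=(1-t)y$ is separated. The terms of $W(y)$ involving $y_N$ are nonnegative for large $N$. Lemma~\ref{le:level} and \eqref{eq:scale} give
\begin{equation}\label{eq:lowIII}
\ln\PN(z)\ge-\beta N^2\Big[\Phi(z_c)-\frac{\ln(1-t)}{2c}\Big]-CN\ln N .
\end{equation}

\noindent{\bf Upper bound.} By \eqref{eq:Vc}, \eqref{eq:upper} and \eqref{eq:ycon},
\begin{equation}\label{eq:E}
\begin{gathered}
W(y)\le N^2J(\mu)-NE(y)+CN\ln N,\\
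E(y):=\sum_i\zeta(y_i)+\frac N2D(y)-\gamma\xi^p .
\end{gathered}
\end{equation}
Fix $\varepsilon'\in(0,\frac12)$. Choose $T>b$ such that $\zeta(x)\ge(1-\varepsilon')\gamma x^p$ for $x>T$. We write $\sum'$ for sums over the $y_i>T$.

If $ND(y)\ge4\gamma\xi^p$, then $E\ge\gamma\xi^p$. Otherwise, by \eqref{eq:xi},
\[
N\sqrt{D(y)}\le C\sqrt{N\xi^p}\le C\xi^{(p+r)/2}=o(\xi^r).
\]
In this second case we apply \eqref{eq:test} to $F(w)=T^r-\min(|w|,T)^r$, which is Lipschitz since $r\ge1$. We get $\sum_i\min(y_i,T)^r=N\int x^r\,d\mu+o(\xi^r)$. By \eqref{eq:ycon}, and then because $p<r$,
\begin{equation}\label{eq:big}
{\sum}'y_i^r\ge(1-o(1))\,\xi^r,\qquad{\sum}'y_i^p\ge\Big({\sum}'y_i^r\Big)^{p/r}\ge(1-o(1))\,\xi^p .
\end{equation}
Consequently
\begin{equation}\label{eq:Ebound}
\begin{aligned}
E&\ge\frac N2D(y)+(1-\varepsilon')\gamma\,{\sum}'y_i^p-\gamma\xi^p\\
&\ge\frac N2D(y)-(\varepsilon'+o(1))\gamma\xi^p .
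\end{aligned}
\end{equation}
Since $\varepsilon'$ is arbitrary, $\inf E\ge-o(\xi^p)$, uniformly in $z$. With Lemma~\ref{le:level}, \eqref{eq:scale} and \eqref{eq:lowIII}, this proves \eqref{eq:main}.

Now fix $z$. For $q>1$, Eq.~\eqref{eq:t} gives $t\sim N^{1/q-1}(s-s_c)^{1/q}$. For $q<1$ it gives $t\to1-(s/s_c)^{1/q}$ and
\[
\ln(1-t)=\frac1q\ln\frac s{s_c}-\frac{N^{q-1}t^q}{qs}\,(1+o(1)).
\]
In both cases $N\xi^p$ is of order $N^{1+\min(q,1/q)}$, and \eqref{eq:two} follows. Theorem~\ref{th:pdf} is proved.

\medskip\noindent{\bf Only one charge detaches.} By Lemma~\ref{le:level} and \eqref{eq:scale}--\eqref{eq:E}, the conditional probability that $E>\varepsilon'\gamma\xi^p$ is at most $\exp(-\beta\varepsilon'\gamma N\xi^p+CN\ln N)$. This tends to zero.

If $E\le\varepsilon'\gamma\xi^p$, we are in the second case above. Then \eqref{eq:Ebound} and \eqref{eq:xi} give, for large $N$,
\[
D(y)\le C\varepsilon',\qquad{\sum}'y_i^p\le(1+C\varepsilon')\,\xi^p,
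\]
with $C$ independent of $\varepsilon'$. Since $\sum'y_i^r\le y_N^{r-p}\sum'y_i^p$, Eq.~\eqref{eq:big} yields $y_N\ge(1-C\varepsilon')\xi$. The bound on $\sum'y_i^p$ then gives $y_N^p\le(1+C\varepsilon')\xi^p$ and $y_{N-1}^p\le\max(T^p,C\varepsilon'\xi^p)$. Finally $\lambda_i/t=y_i/\xi$. Letting $\varepsilon'\to0$ and using \eqref{eq:test} proves Theorem~\ref{th:spec}(ii).

\section{Order of the phase transitions}\label{sec:order}

\subsection{The condensation point}

Within regimes {\bf I} and {\bf II}, both $\Phi$ and $z$ are analytic in the parameter, and the derivative of $z$ does not vanish. So $\Phi(z)$ is analytic there. By \eqref{eq:response} and \eqref{eq:virial},
\[
\Phi'(z)=(1-q)Bs=\frac{1-q}q\Big(\frac1{2c}-A\Big).
\]
If $q>1$, then $B$ has a simple zero at $z_c$ and is positive before it. If $q<1$, the same is true of $A$, by \eqref{eq:AB0} and \eqref{eq:ABII}. In both cases $\Phi'(z_c-)$ equals the slope in \eqref{eq:III}, and $\Phi''(z_c-)>0$. This proves Theorem~\ref{th:order}(i), the singularity at $z_1$ being a consequence of part (ii).

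\subsection{Opening of the gap for $c=1$}

We compare regime {\bf I} with the continuation of regime {\bf II} at the same value of $s$. Quantities on this continuation carry the index $II$. Let $s_1=e^{(q-1)z_1}$. By \eqref{eq:response}, $\Phi-\Phi_{II}$ and its first derivative vanish at $s_1$, and
\begin{equation}\label{eq:second}
\frac{d^2}{ds^2}(\Phi-\Phi_{II})=\frac{\chi_{II}-\chi}{\chi\,\chi_{II}}.
\end{equation}
Since $|s-s_1|\sim|q-1|s_1\delta$, it suffices to find the asymptotics of $\chi_{II}-\chi$ in $\delta$ and to integrate twice.

Recall that $\tau=g^2/m^2\to0$. The binomial series gives
\[
\frac{\av{x^\nu}}{m^\nu}=H_\nu(\tau):={}_2F_1\Big(-\frac\nu2,\frac{1-\nu}2;1;1-\tau\Big).
\]
We apply the classical limits of ${}_2F_1$ at argument $1$ \cite[\S15.4(ii)]{DLMF} to this function and to its derivative. They give, with constants $C_\nu\ne0$,
\begin{equation}\label{eq:H}
\begin{aligned}
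H_\nu(\tau)&\sim C_\nu\tau^{\nu+1/2}&&(-1<\nu<-\tfrac12),\\
H_\nu(\tau)&\sim\ln(1/\tau)/(\pi\sqrt2)&&(\nu=-\tfrac12),\\
H_\nu(\tau)-H_\nu(0)&\sim C_\nu\tau^{\nu+1/2}&&(0<|\nu|<\tfrac12),\\
H_\nu(\tau)-H_\nu(0)&\sim C_\nu\tau\ln(1/\tau)&&(\nu=\tfrac12),\\
H_\nu(\tau)/H_\nu(0)&=1-\tfrac{\nu(\nu-1)}{2(2\nu-1)}\tau+o(\tau)&&(\nu>\tfrac12).
\end{aligned}
\end{equation}
In \eqref{eq:v} we have $v=H_{q-1}/(H_{q-1}-H_q)$.

\subsubsection{Case $q>1/2$}

At $z_1$ we have $m=m_1:=2(q+1)/(3q)$ and $v=v_1:=q/(1-q)$. The multipliers there are $A_1=v_1/m_1$ and $B_1\ne0$.

\medskip\noindent{\bf Size of the gap.} By \eqref{eq:v},
\[
A=\frac vm=\frac{v\,[2q+(1-q)v(1-\tau)]}{2(q+1)}.
\]
At $(v_1,0)$ its partial derivatives in $v$ and $\tau$ are $2q/(q+1)$ and $q^2/(2(q^2-1))$. For $q>3/2$, Eq.~\eqref{eq:H} gives $v-v_1\sim q\tau/(3-2q)$, so that
\[
A-A_1\sim-\frac{q^2(2q-1)}{2(q^2-1)(2q-3)}\,\tau .
\]
For $q\le3/2$ the variation of $H_{q-1}$ dominates. Then $|A-A_1|\sim C\tau^{q-1/2}$ if $q<3/2$, and $|A-A_1|\sim C\tau\ln(1/\tau)$ if $q=3/2$.

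By \eqref{eq:Qs}, $\chi$ is continuous at $z_1$. So $dA/ds$ is continuous there, by \eqref{eq:virial} and \eqref{eq:response}, and it is nonzero by \eqref{eq:dL}. Thus $|A-A_1|\sim C\delta$, and
\begin{equation}\label{eq:gap}
g^2=m^2\tau\sim C\times
\begin{cases}
\delta^{2/(2q-1)}&\text{if }q<3/2,\\
\delta/\ln(1/\delta)&\text{if }q=3/2,\\
\delta&\text{if }q>3/2.
\end{cases}
\end{equation}

\noindent{\bf Effect of the gap on $\chi$.} In both regimes, \eqref{eq:edge} and \eqref{eq:AB} give
\[
qBY=1-Am,\quad qB\,gX=-gA,\quad qBU=m-AR^2=\frac{(q+1)(m-2)}{1-q}.
\]
We insert these in \eqref{eq:Qs} and use $(1-Am)^2-g^2A^2=[(m-AR^2)^2-g^2]/R^2$. The result is $\chi=\Omega/(2qB^2)$, where
\begin{align*}
\Omega&=\frac{(m-2)^2-g^2}{R^2}=1-\frac{2(1-q)A\,(m-1)}{q+1-qm},\\
g^2&=m^2-\frac{2(q+1-qm)}{(1-q)A}.
\end{align*}
At the critical point, and at fixed $A$,
\[
\frac{\partial g^2}{\partial m}=4m_1>0,\qquad\frac{\partial\Omega}{\partial m}=-\frac8{qm_1^3}<0 .
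\]
So $\Omega$ is locally an analytic function of $(A,g^2)$ with negative derivative in $g^2$. Since $A=\frac12-qBs$, we can write $\chi=\mathcal F(s,B,g^2)$. Here $\mathcal F$ is analytic and positive near $(s_1,B_1,0)$, with negative derivative in its last argument.

By \eqref{eq:response},
\[
\frac{dB}{ds}=-\frac1{\mathcal F(s,B,g^2)},\qquad\frac{dB_{II}}{ds}=-\frac1{\mathcal F(s,B_{II},0)},
\]
with the same value at $s_1$. Gronwall's inequality and \eqref{eq:gap} give $B-B_{II}=O(\delta g^2)$. Therefore $\chi_{II}-\chi\sim Cg^2$. With \eqref{eq:second} and \eqref{eq:gap}, this proves Theorem~\ref{th:order}(ii) for $q>1/2$.

\subsubsection{Case $q\le1/2$}

Now $m\to2$, and $H:=H_{q-1}(\tau)$ tends to infinity. By \eqref{eq:H}, $\tau H^2\to0$ and $H_q(\tau)=H_q(0)+O(\tau H)$. Write $s_{II}[L]$ and $\chi_{II}[L]$ for the values on the interval $[0,L]$. Equations \eqref{eq:s} and \eqref{eq:Qs} give
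\begin{align*}
s&=s_{II}[2m]+O(\tau H),\\
\chi&=\chi_{II}[2m]-\frac q2\,m^{2q}\,\tau H^2+O(\tau H).
\end{align*}
Since $ds_{II}/dL\ne0$, the point of regime {\bf II} with the same $s$ has $L=2m+O(\tau H)$. Hence, at equal $s$,
\begin{equation}\label{eq:chismall}
\chi_{II}-\chi\sim\frac q2\,4^q\,\tau H^2 .
\end{equation}

By \eqref{eq:v}, $v-1\sim H_q(0)/H$ and $2-m\sim2(1-q)(v-1)/(q+1)$. By \eqref{eq:dL}, $dz/dL=1/8$ at $L=4$. Since $\tau H=o(1/H)$, we obtain
\[
\delta\sim\frac{2-m}4\sim\frac{(1-q)\,H_q(0)}{2(q+1)\,H}.
\]

For $q<1/2$ this reads $\delta\sim C\tau^{1/2-q}$, and so $\tau H^2\sim C\delta^{4q/(1-2q)}$. For $q=1/2$ we have $H_q(0)=2\sqrt2/\pi$. Hence $\delta\sim2/(3\ln(1/\tau))$ and $\tau H^2=\exp\{-(\frac23+o(1))/\delta\}$. Inserting \eqref{eq:chismall} in \eqref{eq:second} and integrating twice completes the proof of Theorem~\ref{th:order}.

\section{Conclusion}

For fixed $q\ne1$ and $0<c\le1$, the distribution of $S_q$ is governed by a Coulomb gas in the potential $Ax+Bx^q-\frac\alpha2\ln x$.

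(i) In regime {\bf I} the spectrum has a gap at the origin, and the rate function is given by Legendre functions. For $c<1$ this regime extends up to the condensation point.

(ii) Regime {\bf II} exists only for $c=1$. The exponent of the transition leading to it is set by the singularity of $x^q$ at the origin, and varies with $q$ for $q<3/2$.

(iii) Regime {\bf III} begins when the coefficient of the higher of the two powers vanishes. For $q>1$ this is the multiplier of the entropy, which vanishes at the typical value. For $q<1$ it is the multiplier of the trace, which vanishes strictly later. In both cases a single eigenvalue detaches and the rest of the spectrum keeps a fixed shape.

We have not treated the von Neumann case $q=1$, nor the finer behaviour of the density in windows that shrink with $N$ around the critical points and the ends of the range.

\end{document}
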